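# Distributed adaptive gains can lock onto the stability boundary or diverge on open sets of plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gains produced by the distributed law $\dot k_i=c_i|x_i|^{p_i}$ for the uncertain systems $\dot x=(A-K(t)B)x$ and $\dot x=(A-BK(t))x$, where $B$ is an H-matrix with positive diagonal entries. We ask whether, for typical plants and initial data, the gains converge to a stabilizing constant gain. Let $p\ge1$ not be an even integer. We show that the answer is negative in a suitable dimension, on nonempty open sets of plants and initial data. If all channels use the exponent $p$, the limit closed-loop matrix can be singular, with the state decaying like $t^{-2/p}$. If one channel uses a smaller exponent $q\ge1$, however close to $p$, its gain can diverge at an explicit polynomial rate. In both cases there are arbitrarily late times at which freezing the gains gives an unstable system. Both effects occur with $B=I$, where a scalar adaptive gain always gives exponential convergence. The second effect disproves the boundedness claim of Sun, Rantzer, Li and Robertsson for unequal exponents.

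## 1. Background and motivations

### 1.1 Limit gains in adaptive stabilization

The controller $u=-ky$, $\dot k=\|y\|^2$ of Byrnes and Willems [2] drives the state of a high-gain stabilizable plant to zero, and its gain converges. A separate question is whether the limit gain stabilizes the plant by itself. If it does, the decay is exponential and adaptation can eventually be switched off.

Ilchmann and Logemann [3] designed a high-gain controller that ensures exponential decay. For switching universal controllers of linear plants, Townley [4] proved that the limit gain is stabilizing for almost all initial states. Krstić [5] studied the question for nonlinear designs through invariant manifolds. Townley [6] later found a backstepping example, with a quadratic nonlinearity, whose limit controller is destabilizing on an open set of initial data. Rokni Lamooki, Townley and Osinga [7] analyzed this behavior for low-order systems with one unknown parameter. Adaptation laws can also be designed on purpose to approach a bifurcation [8].

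### 1.2 Distributed limit gains: problem formulation

Sun, Rantzer, Li and Robertsson [1] assign one gain to each channel. With $K=\operatorname{diag}\{k_1,\dots,k_n\}$, they consider

$$\dot x=(A-K(t)B)x\quad\text{(System I)},\qquad \dot x=(A-BK(t))x\quad\text{(System II)},$$

under the law

$$\dot k_i=c_i|x_i|^{p_i},\qquad k_i(0)>0,\quad c_i>0,\quad p_i\ge1. \tag{1}$$

Each channel may choose its own exponent. For an H-matrix $B$ with positive diagonal entries, Theorems 3 and 5 of [1] state that $x\to0$ and that all gains have finite limits. The argument given there also asserts eventual exponential decay.

An exceptional trajectory of a finely tuned plant would say little about a controller meant for unknown plants. We therefore ask:

*Does (1) converge to a stabilizing constant gain, at least for a dense set of plants and initial data?*

### 1.3 Contributions and paper organization

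For every $p\ge1$ that is not an even integer, we give negative answers for both systems, in a dimension depending on the exponents.

- With the common exponent $p$, the gains can converge to the stability boundary on an open set of plants and initial data (Theorem 1).
- With one exponent $q\in[1,p)$ and all others equal to $p$, one gain can diverge on such an open set (Theorem 2).

In contrast to [6], the plants are linear. The failures survive all sufficiently small perturbations of all entries of $A$ and $B$. We know of no earlier result of this kind for monotone high-gain laws.

Section 2 collects preliminaries. Section 3 constructs an attracting periodic orbit of a planar model. Section 4 realizes this model inside Systems (I) and (II) and proves the main theorems. Section 5 concludes, and the appendix proves the preliminary results.

## 2. Definitions and preliminaries

### 2.1 Notations

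The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The associated matrix measure is $\mu(M)=\max_i(m_{ii}+\sum_{j\ne i}|m_{ij}|)$. Along $\dot\eta=M(t)\eta+f$, the upper Dini derivative satisfies $D^+\|\eta\|\le\mu(M)\|\eta\|+\|f\|$.

We write $f\asymp g$ if $f/g$ lies between two positive constants, for large $t$ unless stated otherwise. We identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and put $e_1=(1,0)^T$ and $P=p/2$.

A matrix $B$ is an H-matrix if $BD$ is strictly row-diagonally dominant for some positive diagonal $D$. The H-matrices with positive diagonal entries form an open set, which contains all unit triangular matrices.

**Definition 1.** Fix $n$ and the constants in (1). A property holds *robustly* if it holds on a nonempty open set of data

$$(A,B,x(0),k(0))\in\mathbb R^{n\times n}\times\mathbb R^{n\times n}\times\mathbb R^n\times(0,\infty)^n$$

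in which every $B$ is an H-matrix with positive diagonal entries.

### 2.2 Convergence for $B=I$

The two systems coincide when $B=I$. The following elementary facts serve as a benchmark.

**Proposition 1.** Let $B=I$ and $p\ge1$.

1. If all $p_i=p$, then every solution has $x\to0$ and bounded gains.
2. If in addition $A$ is symmetric, then $x\to0$ exponentially.
3. Under the scalar law $K=kI$, $\dot k=\|x\|^p$, the state decays exponentially for every $A$ and all initial data. The matrix $A-k(\infty)I$ is Hurwitz whenever $x(0)$ lies outside a proper subspace depending only on $A$.

### 2.3 Total stability and approximation

The first lemma is a form of the classical total stability theorem [9].

**Lemma 1.** Let $\Gamma$ be an asymptotically stable periodic orbit of a locally Lipschitz field $f$. Let $\mathcal U$ be an open neighborhood of $\Gamma$, and let $\mathcal W$ be an open set meeting $\Gamma$. There are $\delta,T>0$ and a compact neighborhood $Q$ of $\Gamma$ with the following property. Every solution of
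$$dw/d\tau=f(w)+d(\tau),\qquad \|d\|\le\delta,\quad w(0)\in Q,$$
stays in $\mathcal U$ and meets $\mathcal W$ during each interval $[jT,(j+1)T]$, $j=0,1,\dots$, in its domain.

For a smooth $\pi$-periodic function $\varphi:\mathbb R\to\mathbb C$, let $F_\varphi:\mathbb R^2\to\mathbb R^{2\times2}$ be the Jacobian of the map

$$re^{\mathrm i\theta}\mapsto r^{p+1}e^{\mathrm i\theta}\varphi(\theta).$$

It is locally Lipschitz and homogeneous of degree $p$.

**Lemma 2.** If $p\ge1$ is not an even integer, then $F_\varphi$ is a limit, uniformly on bounded sets, of finite sums

$$F_0(\zeta)=\sum_{j=1}^L|v_j^T\zeta|^p\,u_jv_j^T,\qquad u_j,v_j\in\mathbb R^2. \tag{2}$$

This is the only step that excludes even integers. Their exceptional role is familiar from the theory of $L^p$ isometries [10].

## 3. A planar model with an attracting periodic orbit

### 3.1 The model

Near a double zero eigenvalue with two eigenvectors, the slow part of the state obeys $\dot\xi\approx S\xi$ for a $2\times2$ matrix $S$. The gains move $S$ at a rate of the form (2). After the rescaling in Section 4, this leads to

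$$\frac{d\zeta}{d\tau}=\Big(N+\frac{\vartheta_*}{P}I\Big)\zeta,\qquad \frac{dN}{d\tau}=\vartheta_*N+F_\varphi(\zeta)+G(\zeta), \tag{3}$$

with $\zeta\in\mathbb R^2$ and $N\in\mathbb R^{2\times2}$. There are two cases.

- **Case 1** (common exponent): $\vartheta_*=1$ and $G=0$.
- **Case 2** (one exponent $q\in[1,p)$): $\vartheta_*=0$ and $G(\zeta)=|\zeta_1|^q\,u_0e_1^T$, where
$$u_0=-P(1+\mathrm i)\Big(\frac1\pi\int_0^\pi|\cos\theta|^q\,d\theta\Big)^{-1}.$$

**Proposition 2.** Let $p\ge1$. In each case there is a $\varphi$ for which (3) has an asymptotically stable periodic orbit $\Gamma$ in $\{\zeta\ne0\}$. The orbit contains a point with $\zeta_1\ne0$ and $\det N<0$.

For the proof we use a moving frame. Write $\zeta=re^{\mathrm i\theta}$, and define complex numbers $a=g+\mathrm i\omega$ and $b$ by

$$N(e^{\mathrm i\theta})=r^Pa\,e^{\mathrm i\theta},\qquad N(\mathrm ie^{\mathrm i\theta})=r^Pb\,\mathrm ie^{\mathrm i\theta}.$$

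Then $\det N=r^p\operatorname{Re}(\bar ab)$, and

$$\frac{d\theta}{d\tau}=r^P\omega,\qquad \frac{d\log r}{d\tau}=r^Pg+\frac{\vartheta_*}P.$$

The matrix $F_\varphi(\zeta)$ multiplies $e^{\mathrm i\theta}$ by $(p+1)r^p\varphi$, and multiplies $\mathrm ie^{\mathrm i\theta}$ by $r^p(\varphi-\mathrm i\varphi')$.

Put $\nu=r^P$ in Case 1 and $\nu=r^{q-p}$ in Case 2. Where $\omega>0$, take $\theta$ as the independent variable and let a prime denote $d/d\theta$. Then (3) becomes the following system with $\Psi=0$:

$$\begin{aligned}
a'&=\frac{(p+1)\varphi+\nu G_a-Pga}{\omega}-\mathrm i(a-b),\\
b'&=\frac{\varphi-\mathrm i\varphi'+\nu G_b-Pgb}{\omega}+\mathrm i(a-b)+\Psi(\theta,\omega),\\
\nu'&=\begin{cases}(1+Pg\nu)/\omega&\text{in Case 1},\\-(p-q)g\nu/\omega&\text{in Case 2}.\end{cases}
\end{aligned}\tag{4}$$

Here $G_a=G_b=0$ in Case 1. In Case 2,

$$(G_a,G_b)=u_0e^{-\mathrm i\theta}|\cos\theta|^q(\cos\theta,\ \mathrm i\sin\theta),\qquad G_a+G_b=u_0|\cos\theta|^q.$$

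The term $\Psi$ is an auxiliary input, smooth for $\omega>0$ and $\pi$-periodic in $\theta$.

**Definition 2.** The pair $(\varphi,\Psi)$ is *good* if (4) has a $\pi$-periodic solution with $\omega>0$ and $\nu>0$, with $\operatorname{Re}(\bar ab)<0$ at $\theta=0$, and with all Floquet multipliers strictly inside the unit circle.

A good pair $(\varphi,0)$ gives the orbit in Proposition 2, which closes after $\theta$ increases by $2\pi$. We first find a good pair with $\Psi\ne0$, and then remove $\Psi$.

### 3.2 A good pair

Put $\gamma=(p+2)/(p+1)\in(1,3/2]$ and

$$\varphi_\varepsilon=\frac{-3+\mathrm i}{p+1}+\varepsilon\frac{P(1+\mathrm i)}{p+2},\qquad \Psi_0=\frac{3\gamma-\mathrm i(2\gamma+2)}{\omega^3}+\frac{\mathrm i(\gamma+2)}{\omega^5}.$$

**Lemma 3.** In both cases, $(\varphi_\varepsilon,\Psi_0)$ is good for small $\varepsilon>0$.

**Proof.** Set $\varepsilon=0$ and omit $G_a,G_b$ for the moment. The first two equations of (4) have the equilibrium $a_0=\mathrm i$, $b_0=-1-2\mathrm i$, with $\operatorname{Re}(\bar a_0b_0)=-2$. In the coordinates $(g,\omega,\operatorname{Re}b,\operatorname{Im}b)$ the Jacobian there is

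$$J=\begin{bmatrix}0&4&0&-1\\-1-P&-1&1&0\\P&-6\gamma-4&0&1\\1+2P&-3&-1&0\end{bmatrix}.$$

Its characteristic polynomial is

$$z^4+z^3+(10+3p+6\gamma)z^2+8z+p(3\gamma-2).$$

All coefficients are positive, and $8(10+3p+6\gamma)>64+p(3\gamma-2)$. By the Routh–Hurwitz criterion, $J$ is Hurwitz.

Return to the full system and write $(a,b)=(a_0,b_0)+\varepsilon w$ with $w\in\mathbb R^4$. Put $s=\varepsilon\nu$ in Case 1 and $s=\nu/\varepsilon$ in Case 2. Then

$$w'=Jw+f(\theta,s)+O(\varepsilon),\qquad s'=\varepsilon\big(\mathcal R(s,w_1)+O(\varepsilon)\big),$$

with right-hand sides smooth in $(w,s,\varepsilon)$. Here $\mathcal R=1+Psw_1$ in Case 1, and $\mathcal R=-(p-q)sw_1$ in Case 2. The sum of the two complex components of $f$ has mean $P(1+\mathrm i)\,m(s)$, where $m(s)=1$ in Case 1 and $m(s)=1-s$ in Case 2.

For $\varepsilon=0$ and fixed $s$, the $w$-equation has a unique $\pi$-periodic solution. Let $w^0(s)$ be its initial value and $\bar w$ its mean. Average the equation, add rows 1 and 3, and add rows 2 and 4. This gives

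$$P\bar w_1-6\gamma\bar w_2=P\bar w_1-4\bar w_2=-Pm(s).$$

Hence $\bar w_2=0$ and $\bar w_1=-m(s)$.

The period map has the form $(w,s)\mapsto(\Pi(w,s,\varepsilon),\ s+\varepsilon\Sigma(w,s,\varepsilon))$, with $\Pi,\Sigma$ smooth and $\partial_w\Pi=e^{\pi J}$ at $\varepsilon=0$. Since $\mathcal R$ is affine in $w_1$,

$$\Sigma(w^0(s),s,0)=\begin{cases}\pi(1-Ps)&\text{in Case 1},\\ \pi(p-q)s(1-s)&\text{in Case 2}.\end{cases}$$

Each function has a positive zero at which its derivative $\Sigma_1$ is negative. The implicit function theorem, applied to $\Pi-w=0$ and $\Sigma=0$, gives a nearby fixed point for small $\varepsilon$. Four multipliers are close to the eigenvalues of $e^{\pi J}$, and the fifth is $1+\varepsilon\Sigma_1+O(\varepsilon^2)$. The sign conditions hold by continuity. ∎

### 3.3 Removing the auxiliary input

We generate $\Psi$ by rapid oscillations of $\varphi$. The idea comes from vibrational control and averaging [11, 12]. Here the oscillation is a fixed function of the direction of the state, so no external signal is used.

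**Lemma 4.** Let $\ell(\theta)$ be smooth, complex and $\pi$-periodic. Let $\chi\in\mathbb R$ and $\upsilon_m(\theta)=\sqrt2\sin2m\theta$. If

$$\Big(\varphi,\ \Psi+(p+2)(\operatorname{Re}\ell)\big(\ell\omega^{-3}+3\mathrm i\chi\omega^{-5}\big)\Big)$$

is good, then $\big(\varphi+\mathrm i\ell\upsilon_m,\ \Psi+\mathrm i\chi\upsilon_m'\omega^{-3}\big)$ is good for all large integers $m$.

**Proof.** Put $H=\ell\omega^{-1}+\mathrm i\chi\omega^{-3}$. For the second pair, $\upsilon_m'$ occurs in (4) only through the term $\upsilon_m'H$ in $b'$. The substitution $b=\tilde b+\upsilon_mH$ removes this term and is the identity at $\theta=0$ and $\theta=\pi$.

After the substitution, $\omega'$ is affine in $\upsilon_m$, with coefficient

$$\operatorname{Im}\big((p+1)\mathrm i\ell/\omega+\mathrm iH\big)=(p+2)(\operatorname{Re}\ell)/\omega.$$

The only term quadratic in $\upsilon_m$ comes from $-\upsilon_m(\partial_\omega H)\omega'$ in $\tilde b'$. It equals

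$$\upsilon_m^2\,(p+2)(\operatorname{Re}\ell)\big(\ell\omega^{-3}+3\mathrm i\chi\omega^{-5}\big).$$

Thus $w=(a,\tilde b,\nu)$ satisfies

$$w'=f_0(\theta,w)+\upsilon_mf_1(\theta,w)+(\upsilon_m^2-1)f_2(\theta,w),$$

where $f_0$ is the field (4) of the first pair. The $f_j$ do not depend on $m$. They are smooth in $w$, and they and their $w$-derivatives are locally Lipschitz in $\theta$.

Both $\upsilon_m$ and $\upsilon_m^2-1$ have primitives of size $O(1/m)$. Apply integration by parts and Gronwall's inequality to this equation and to its variational equation. It follows that the period maps converge in $C^1$ to that of $f_0$ near its fixed point. In a suitable norm, the limit map is a strict contraction of a small ball into its interior. Hence the attracting fixed point and the sign conditions persist for large $m$. ∎

**Proof of Proposition 2.** Start from Lemma 3, and apply Lemma 4 with

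$$\ell=\frac1{\sqrt{p+2}},\qquad \chi=\frac{\gamma+2}{3\sqrt{p+2}},\qquad \Psi=\frac{3\gamma-1-\mathrm i(2\gamma+2)}{\omega^3}.$$

This gives a good pair whose auxiliary input is $\psi(\theta)\omega^{-3}$, with $\operatorname{Re}\psi=3\gamma-1>0$. Apply Lemma 4 again, with $\Psi=0$, $\chi=0$ and $\ell=\psi/\sqrt{(p+2)(3\gamma-1)}$. The result is a good pair $(\varphi,0)$. ∎

## 4. Limit gains of Systems (I) and (II)

### 4.1 Locking and divergence

Let $M(t)$ denote the closed-loop matrix, $A-K(t)B$ or $A-BK(t)$.

**Theorem 1 (Locking onto the stability boundary).** Let $p\ge1$ not be an even integer. There is an $n$ such that, for $p_1=\dots=p_n=p$ and any $c_i>0$, the following statements hold together robustly, for each of Systems (I) and (II).

1. All gains converge, and $\|x(t)\|\asymp t^{-2/p}$.
2. The matrix $M(\infty)$ has a semisimple zero eigenvalue of multiplicity two. Its other eigenvalues have negative real parts.
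3. There are arbitrarily large $t$ for which $M(t)$ has a positive real eigenvalue.

For each system, the open set contains data with $B=I$.

**Theorem 2 (Divergence of a gain).** Let $1\le q<p$, where $p$ is not an even integer. Put

$$(\sigma,d)=\begin{cases}(2,\ p+q)&\text{for System (I)},\\(2+q,\ p+q+pq)&\text{for System (II)}.\end{cases}$$

There is an $n$ such that, for $p_1=\dots=p_{n-1}=p$, $p_n=q$ and any $c_i>0$, the following statements hold together robustly, for each system.

1. The gains $k_1,\dots,k_{n-1}$ converge, while
$$k_n(t)\asymp t^{(p-q)/d},\qquad \|x(t)\|\asymp t^{-\sigma/d}.$$
2. There are arbitrarily large $t$ for which $M(t)$ has a positive real eigenvalue.

For System (II), the open set contains data with $B=I$.

### 4.2 Proof of Theorems 1 and 2

The theorems correspond to Cases 1 and 2 of Section 3, which we treat together. A positive diagonal change of state coordinates changes the $c_i$ to any prescribed positive values. It preserves both system forms, the H-matrix property and the identity $B=I$. We may therefore choose the $c_i$.

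**Step 1: constants.** Take $\varphi$ and $\Gamma$ from Proposition 2. For $R$ large enough there are an open neighborhood $\mathcal U$ of $\Gamma$ and an open set $\mathcal W$ meeting $\Gamma$ such that

$$1/R\le\|\zeta\|\le R-1,\quad\|N\|\le R-1\ \text{ on }\mathcal U;\qquad |\zeta_1|>2/R,\quad\det N<0\ \text{ on }\mathcal W.$$

Take $\delta,T,Q$ from Lemma 1, using the norm $\max\{\|\zeta\|,\|N\|\}$. By Lemma 2, choose $F_0$ of the form (2) with $\|F_0-F_\varphi\|\le\delta/4$ for $\|\zeta\|\le R$. By adding pairs of terms that cancel, we may assume that the $u_jv_j^T$ span $\mathbb R^{2\times2}$.

Let $V_*$ have rows $v_1^T,\dots,v_L^T$, followed in Case 2 by $e_1^T$. Put $E=4(\|V_*\|+1)R^2+4$.

**Step 2: the nominal plant.** Let $\alpha>0$ be small. In Case 1 take $n=L+2$ and $x=(\xi,y)\in\mathbb R^2\times\mathbb R^L$, with

$$\begin{aligned}
\dot\xi&=\operatorname{diag}\{1-k_1,1-k_2\}\,\xi-\alpha\sum_{j=1}^Lu_j(y_j-v_j^T\xi),\\
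\dot y_j&=v_j^T\xi-k_{j+2}\,y_j.
\end{aligned}\tag{5}$$

This plant has $B=I$. Set $c_1=c_2=\alpha$ and $c_{j+2}=1/\alpha$.

In Case 2 take $n=L+3$ and add one channel, with $c_n=1$.

- For System (I), let $\dot x_n=\xi_1/\alpha-k_n(x_n-\xi_1)$, and add $-\alpha u_0(x_n-\xi_1)$ to $\dot\xi$. Then $B$ is unit lower triangular.
- For System (II), let $\dot x_n=\xi_1-k_nx_n$, and add $-u_0x_n$ to $\dot\xi$. Then $B=I$.

**Step 3: coordinates for all nearby plants.** In Case 1 put $h=k$, $X=x$, $D=I$, $\mathcal A=M$ and $\iota=0$. In Case 2 put

$$\kappa=1/k_n,\qquad h=(k_1,\dots,k_{n-1},-\kappa),\qquad D=\operatorname{diag}\{1,\dots,1,\kappa\},$$

and

$$(X,\mathcal A,\iota)=\begin{cases}(x,\ DM,\ 0)&\text{for System (I)},\\(D^{-1}x,\ MD,\ 1)&\text{for System (II)}.\end{cases}$$

In every case $\mathcal A$ is affine in $h$, so it is also defined at $\kappa=0$, and

$$D\dot X=\mathcal A(h)X-\iota\dot DX.$$

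Partition $X=(\xi,Y)$ with $\xi\in\mathbb R^2$, and partition $\mathcal A$ and $D=\operatorname{diag}\{I,D_2\}$ accordingly. Define

$$V=-\mathcal A_{22}^{-1}\mathcal A_{21},\qquad S=\mathcal A_{11}+\mathcal A_{12}V,\qquad \mathcal F(h,Z)=\sum_{i=1}^nc_i|Z_i|^{p_i}\frac{\partial S}{\partial h_i}(h).$$

For the nominal plant,

$$S(h)=\operatorname{diag}\{1-h_1,1-h_2\}+\alpha\sum_{j=1}^L\Big(1-\frac1{h_{j+2}}\Big)u_jv_j^T+h_nu_0e_1^T, \tag{6}$$

where the last term is present only in Case 2.

Let $h_*=(1,\dots,1)$ in Case 1 and $h_*=(1,\dots,1,0)$ in Case 2. At $h_*$ the nominal plant has $S=0$, $\mathcal A_{22}=-I$, $V=V_*$ and $\mathcal A_{12}=O(\alpha)$. Also,

$$\mathcal F\big(h_*,(\zeta,V_*\zeta)\big)=F_0(\zeta)+G(\zeta)-\alpha\operatorname{diag}\{|\zeta_1|^p,|\zeta_2|^p\}.$$

Fix $\alpha$ small enough. By continuity there are $\varrho\in(0,1)$ and a bounded open neighborhood $\mathcal P$ of the nominal $(A,B)$ with the following property. For plants in $\mathcal P$, $\|h-h_*\|\le\varrho$, $\|\zeta\|\le R$ and $Z=(\zeta,V\zeta+e)$ with $\|e\|\le\varrho$,

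$$\begin{gathered}
\|\mathcal A_{22}+I\|\le\tfrac14,\qquad\|V\mathcal A_{12}\|\le\tfrac14,\qquad\|V\|\le\|V_*\|+1,\\
E\|\mathcal A_{12}\|\le\tfrac\delta2,\qquad\|\mathcal F(h,Z)-F_\varphi(\zeta)-G(\zeta)\|\le\tfrac\delta2,
\end{gathered}\tag{7}$$

and, in Case 2, $|Z_n-\zeta_1|\le1/R$. We take $\mathcal P$ so small that every $B$ in it is an H-matrix with positive diagonal entries.

**Step 4: rescaling.** Define a positive nonincreasing scale $\lambda$. In Case 1 let $\lambda=1/(t+t_0)$, with $t_0$ large and fixed. In Case 2 let

$$\lambda=\kappa^\beta,\qquad\beta=\frac{\sigma P}{p-q}>1.$$

Put $\tau=\int_0^t\lambda\,dt$, $\vartheta=-\dot\lambda/\lambda^2$ and

$$Z=\lambda^{-1/P}X,\qquad\zeta=\lambda^{-1/P}\xi,\qquad N=S/\lambda,\qquad\eta=\lambda^{-1-1/P}(Y-V\xi).$$

Then $Z=(\zeta,V\zeta+\lambda\eta)$. In Case 2 we have $\dot h_n=\kappa^\sigma|X_n|^q$ and $\kappa^\sigma\lambda^{q/P}=\lambda^2$. Hence, in both cases,

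$$\dot h_i=\lambda^2c_i|Z_i|^{p_i},\qquad i=1,\dots,n. \tag{8}$$

Differentiation gives the exact equations

$$\frac{d\zeta}{d\tau}=\Big(N+\frac\vartheta PI\Big)\zeta+\mathcal A_{12}\eta,\qquad\frac{dN}{d\tau}=\vartheta N+\mathcal F(h,Z), \tag{9}$$

$$\dot\eta=(D_2^{-1}\mathcal A_{22}-V\mathcal A_{12})\eta-VN\zeta+\rho, \tag{10}$$

where

$$\rho=(1+1/P)\vartheta\lambda\eta-\lambda^{-1}\dot V\zeta-\iota\lambda^{-1}D_2^{-1}\dot D_2(V\zeta+\lambda\eta).$$

**Step 5: trapping.** Consider plants in $\mathcal P$ and initial data with

$$(\zeta,N)\in\operatorname{int}Q,\qquad\|\eta\|<E/2,\qquad\|h-h_*\|<\varrho/2,\qquad\lambda<\lambda_0 \tag{11}$$

at $t=0$, where $\lambda_0$ is chosen below. These conditions are open in $(A,B,x(0),k(0))$.

They can also be satisfied. Fix $(\zeta_0,N_0)\in\Gamma$. By (6) and the spanning assumption, the derivative of $S$ with respect to $(h_3,\dots,h_{L+2})$ at $h_*$ is onto. So for the nominal plant and any small $\lambda(0)$, we can solve $S(h)=\lambda(0)N_0$ with $h$ near $h_*$. Then choose $x(0)$ to give $\zeta=\zeta_0$ and $\eta=0$.

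Let $[0,t_1)$ be the maximal interval on which the solution exists and

$$\|\zeta\|<R,\qquad\|N\|<R,\qquad\|\eta\|<E,\qquad\|h-h_*\|<\varrho. \tag{12}$$

All estimates below are uniform on this interval and over the data (11).

The vector $Z$ is bounded, so (8) gives $\dot V=O(\lambda^2)$. In Case 1, $\vartheta=1$. In Case 2,

$$\vartheta=-\frac{\beta\dot\kappa}{\lambda\kappa}=O(\kappa^{\beta-1}).$$

Consequently $\vartheta-\vartheta_*$, $\lambda\eta$ and $\rho$ tend to zero uniformly as $\lambda_0\to0$. By (7), for small $\lambda_0$, system (9) is a perturbation of (3) of size at most $\delta$. Lemma 1 shows that $(\zeta,N)$ stays in $\mathcal U$ and visits $\mathcal W$ during every completed $\tau$-interval $[jT,(j+1)T]$.

The diagonal entries of $D_2^{-1}$ are at least one, so (7) gives $\mu(D_2^{-1}\mathcal A_{22}-V\mathcal A_{12})\le-1/2$. Taking $\lambda_0$ so small that $\|\rho\|\le1$, we obtain from (10)

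$$D^+\|\eta\|\le-\tfrac12\|\eta\|+\tfrac14E.$$

Thus $\|\eta\|\le E/2$.

It remains to bound $h$. By (8), its total change is $O(\int\lambda^2dt)$. In Case 1 this integral is at most $\lambda(0)$. In Case 2, (8) gives

$$\frac d{d\tau}\kappa^{1-\beta}=(\beta-1)|Z_n|^q.$$

At each visit to $\mathcal W$ we have $|\zeta_1|>2/R$. Moreover, $d\zeta/d\tau$ is bounded and $|Z_n-\zeta_1|\le1/R$. Therefore the integral of $|Z_n|^q$ over each completed interval $[jT,(j+1)T]$ lies between two positive constants. Since $\kappa(0)<1$, it follows that

$$\kappa^{1-\beta}\asymp\kappa(0)^{1-\beta}+\tau \tag{13}$$

uniformly on $[0,t_1)$. Hence $\int\lambda^2dt=\int\kappa^\beta d\tau=O(\kappa(0))$. In both cases, $\|h-h_*\|\le3\varrho/4$ if $\lambda_0$ is small.

Every inequality in (12) thus holds with a margin. Also, $x$ and $\dot k$ are bounded, so there is no finite escape time. Therefore $t_1=\infty$.

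**Step 6: asymptotics.** We have $\|\zeta\|\ge1/R$, $Z$ is bounded, and $\|\xi\|\le\|x\|\le\|X\|$. Thus $\|x\|\asymp\lambda^{1/P}$. Each $h_i$ is monotone and bounded, so it converges.

In Case 1 this gives $\|x\|\asymp t^{-2/p}$, and $S=\lambda N\to0$. In the coordinates $(\xi,\,Y-V(h(\infty))\xi)$, the matrix $M(\infty)$ becomes

$$\begin{bmatrix}0&\mathcal A_{12}\\0&\mathcal A_{22}-V\mathcal A_{12}\end{bmatrix}.$$

The lower right block is Hurwitz by (7). This proves statements 1 and 2 of Theorem 1.

In Case 2, $\tau\to\infty$, since otherwise (13) would bound $\lambda=d\tau/dt$ away from zero. Then (13) gives

$$k_n\asymp\tau^{1/(\beta-1)},\qquad t=\int_0^\tau\kappa^{-\beta}d\tau\asymp\tau^{(2\beta-1)/(\beta-1)}.$$

Since $2\beta-1=d/(p-q)$, we obtain $k_n\asymp t^{(p-q)/d}$ and $\|x\|\asymp k_n^{-\sigma/(p-q)}\asymp t^{-\sigma/d}$.

Finally, in both cases,

$$\det(-M)=\frac{\lambda^2\det(-\mathcal A_{22})\det N}{\det D}.$$

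By (7), $\det(-\mathcal A_{22})>0$. So the characteristic polynomial of $M(t)$ is negative at zero whenever $(\zeta,N)\in\mathcal W$, and it then has a positive root. These visits occur at arbitrarily large times. ∎

### 4.3 Discussions

Proposition 1(1) and Theorem 2 decide when two exponents can be mixed.

**Corollary 1.** Let $B=I$ and $1\le q\le p$, where $p$ is not an even integer. The gains (1) are bounded for all dimensions, plants, initial data and choices $p_i\in\{p,q\}$ if and only if $p=q$.

**Remark 1.** Theorem 2 contradicts Theorems 3(iii) and 5(iii) of [1]. For example, take $p=3/2$ and $q=1$, two exponents used in the first simulation of [1]. Then a gain can grow like $t^{1/5}$ in System (I) and like $t^{1/8}$ in System (II).

The argument in [1] asserts that all gains pass a diagonal dominance threshold in finite time. However, a gain may stay below that threshold when $|x_i|^{p_i}$ is integrable. Theorems 2 and 4 of [1], which concern prescribed gains that all tend to infinity, are not affected.

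**Remark 2.** The mechanism needs several gains. The condition $S=0$ has codimension four, so a generic line $A-kB$ never satisfies it, while the family $A-KB$ can satisfy it transversally. For the plants with $B=I$ in Theorems 1 and 2, a single scalar gain gives exponential decay from every initial state, by Proposition 1(3).

**Remark 3.** We do not settle the case where $p$ is an even integer, although $q$ may be even.

For $p=2$ the planar construction is obstructed. A sum (2) then takes values in a subspace of dimension at most three, so some nonzero linear functional $\Lambda$ annihilates it. With this sum in place of $F_\varphi$, Case 1 gives $d\Lambda(N)/d\tau=\Lambda(N)$, and in Case 2 the quantity $\Lambda(N)$ is monotone. Either relation excludes an asymptotically stable periodic orbit. For even $p\ge4$, Lemma 2 is unavailable.

The proof also gives no explicit bound on $n$ or on the size of the open sets.

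## 5. Conclusions

For exponents $p\ge1$ other than even integers, distributed high-gain adaptation need not find a stabilizing constant gain, even after a small perturbation of the plant and initial data. With a common exponent, the gains can lock onto the stability boundary. With one smaller exponent, a gain can diverge while the state tends to zero. It remains open whether the quadratic law finds a stabilizing gain for generic plants and initial data, and what the least dimension for robust failure is.

## 6. Appendix

### 6.1 Proof of Proposition 1

(1) Let $\bar a$ be the operator norm of $A$ on $\ell^p$. By Hölder's inequality, almost everywhere,

$$\frac d{dt}\sum_i|x_i|^p\le p\sum_i(\bar a-k_i)|x_i|^p.$$

Hence $\sum_i\big(|x_i|^p+\frac p{2c_i}(k_i-\bar a)^2\big)$ is nonincreasing. So $x$, $k$ and $\dot x$ are bounded, and $x\in L^p$ by (1). It follows that $x\to0$.

(2) Write $\dot x=(A_\infty+\Delta)x$, where $A_\infty=A-K(\infty)$, and $\Delta=K(\infty)-K(t)\succeq0$ tends to zero. Split $x=x_++x_-$ along the nonnegative and negative spectral subspaces of $A_\infty$. For large $t$,

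$$\frac d{dt}\big(\|x_+\|_2^2-\|x_-\|_2^2\big)=2x_+^T(A_\infty+\Delta)x_+-2x_-^T(A_\infty+\Delta)x_-\ge0.$$

The differentiated quantity tends to zero, so eventually $\|x_+\|_2\le\|x_-\|_2$. Then $\frac d{dt}\|x_-\|_2^2\le-(c-o(1))\|x_-\|_2^2$ for some $c>0$, which gives exponential decay.

(3) The state grows at most exponentially, so solutions exist for all time. An unbounded $k$ would force exponential decay, and hence a bounded $k$. Thus $k$ is bounded and $x\in L^p$. Now

$$x(t)=\exp\Big(\int_0^t(k(\infty)-k)\,ds\Big)\,e^{(A-k(\infty)I)t}x(0).$$

The scalar factor is at least one and is $e^{o(t)}$. The remaining factor therefore belongs to $L^p$ and decays exponentially, and so does $x$. If $x(0)$ has a nonzero spectral component at an eigenvalue of $A$ with maximal real part, then $A-k(\infty)I$ is Hurwitz. ∎

### 6.2 Proof of Lemma 1

By stability, choose a compact neighborhood $Q$ of $\Gamma$ in its basin whose forward orbit has compact closure in $\mathcal U$. Choose a closed ball in $\mathcal W$ centered on $\Gamma$. Attraction is uniform on $Q$. So there is a $T$ such that every unperturbed orbit from $Q$ meets this ball during $[0,T]$ and lies in $\operatorname{int}Q$ at time $T$.

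By compactness and Gronwall's inequality, for small $\delta$ every perturbed solution from $Q$ stays in $\mathcal U$ on $[0,T]$, meets $\mathcal W$, and lies in $Q$ at time $T$. Repeat the argument on successive intervals. ∎

### 6.3 Proof of Lemma 2

The function $\phi(\theta)=|\cos\theta|^p\cos\theta$ is $C^1$. For odd $j$, the beta integral [13, Eq. 5.12.5] gives

$$\int_0^{2\pi}\phi(\theta)e^{-\mathrm ij\theta}d\theta=\frac{\pi\,\Gamma(p+2)}{2^p\,\Gamma\big(\frac{p+3+j}2\big)\,\Gamma\big(\frac{p+3-j}2\big)},$$

where $\Gamma(\cdot)$ is the gamma function. This is nonzero because $p$ is not an even integer.

Each odd harmonic is therefore a multiple of its convolution with $\phi$, and Riemann sums approximate that convolution in $C^1$. The smooth function $e^{\mathrm i\theta}\varphi(\theta)$ has only odd harmonics. It is thus a $C^1$ limit of finite sums $(p+1)^{-1}\sum_ju_j\phi(\theta-\theta_j)$ with $u_j\in\mathbb C$.

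Put $v_j=e^{\mathrm i\theta_j}$. The homogeneous extension of such a sum, of degree $p+1$, is $(p+1)^{-1}\sum_ju_j|v_j^T\zeta|^p\,v_j^T\zeta$. Its Jacobian is (2). Convergence in $C^1$ on the circle gives uniform convergence of these Jacobians on bounded sets. ∎
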